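\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[small,bf]{caption}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Hn}{\mathbf{H}}
\newcommand{\Gn}{\mathbf{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{On Finding the Largest Mean, One Phase at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PRISM algorithm of Jamieson, Malloy, Nowak and Bubeck finds the best arm of a multi-armed bandit, and on many instances its sample complexity is linear in the number of arms. This paper gives a short proof of their main theorem, with the same algorithm, the same sample bound and a slightly larger probability of success. The proof bounds the probability that a poor arm is still present by looking at the preceding phase alone. The expected cost of all overdue arms is then at most the number of arms times one convergent series, which does not involve the means, and Markov's inequality finishes the argument. We neither group the arms by their gaps nor estimate the time at which they leave. A small variation shows that Conservative PRISM attains the bound of Karnin, Koren and Somekh.
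\end{abstract}

\section{Introduction}

This paper revisits a sample complexity bound for best arm identification. There are $n+1\ge2$ arms, and sampling arm $i$ produces independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_i$. For the analysis we number the arms so that $\mu_0>\mu_1\ge\dots\ge\mu_n$. A procedure that knows neither the means nor this numbering must find arm $0$. The cost of doing so is measured through the gaps $\Delta_i=\mu_0-\mu_i$ and the sums
\[
\Hn=\sum_{i=1}^n\Delta_i^{-2},\qquad \Gn=\sum_{i=1}^n\Delta_i^{-2}\log_2(\Delta_i^{-2}).
\]

The benchmark at error probability $\delta$ is the lower bound of order $\Hn\log(1/\delta)$ of Mannor and Tsitsiklis \cite{MT}. Estimating every mean reliably would cost an extra factor of $\log n$. Jamieson, Malloy, Nowak and Bubeck \cite{JMNB} avoided this factor with their algorithm PRISM, which for fixed $\delta$ uses $O(\Hn+\Gn)$ samples. Independently, Karnin, Koren and Somekh \cite{KKS} analyzed a nearly identical algorithm and obtained an iterated logarithm in place of the logarithm in $\Gn$. Other algorithms have since matched \cite{lil} and improved \cite{CL} that bound, and the gap-entropy conjecture on the optimal complexity was recently proved \cite{AKL}; see also \cite{YZZ}. Our concern here is how little is needed to prove the PRISM theorem.

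The earlier analyses follow the arms through time. The proof in \cite{JMNB} sorts the arms into classes of comparable gap. It builds a good event from four families of inequalities, one of which makes each class shrink in every sufficiently late phase. It then bounds the active set by induction, bounds the number of phases, and sums over classes and phases. The proof in \cite{KKS} also rests on shrinking gap classes. The analysis of lil'UCB \cite{lil} treats the arms individually, but needs a finite-time law of the iterated logarithm and concentration for sums of sub-exponential variables.

The argument closest to ours, and the simplest earlier one that we know, is that of Lu, Tao and Zhang \cite[Lemmas 5.5--5.7]{LTZ} for a variance-dependent relative of the algorithm in \cite{KKS}. They multiply survival probabilities over successive phases to get a tail bound on the time at which each arm leaves. They convert this to a tail bound on the cost of the arm, and then control the sum of these costs.

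\subsection{Contributions and Organization}

We show that for PRISM nothing has to be followed through time. Once the accuracy of phase $\ell$ is fine enough to separate arm $i$ from arm $0$, that phase \emph{by itself} lets both arms through with probability at most $2\delta^\ell$. The next phase costs $O(\ell2^\ell)$ samples per arm. So the expected cost of all overdue arms, while arm $0$ is present, is of order at most
\[
n\sum_{\ell\ge1}\ell\,(2\delta)^\ell=O(n\delta)\qquad(\delta\le1/3),
\]
whatever the gaps are. The remaining cost is bounded by a deterministic geometric sum.

This removes the gap classes, the induction and the bound on the number of phases in \cite{JMNB}. It also removes the products over phases and both per-arm tail bounds in \cite{LTZ}. We do not even need an event on which the estimates and subroutine calls are all accurate. The only failures excluded are that arm $0$ is discarded and that one random variable is much larger than our bound on its mean.

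The ingredients have precedents. Arm-by-arm accounting is used in \cite{lil,LTZ}. Splitting the pulls of an arm into a deterministic part and a summable remainder is familiar from the regret analysis of UCB \cite{ACF}. Paying for failures of the subroutine in expectation, rather than excluding them, is done for other algorithms in \cite{CL,AKL}. Our contribution is the observation that, with the parameters of PRISM, these ideas reduce the theorem to an estimate for a single phase.

Sec.~\ref{sec:alg} recalls the algorithm. Sec.~\ref{sec:main} states the theorem, its consequence for linear sample complexity, and a sharper bound for Conservative PRISM. The theorems are proved in the Appendix, where the proof of the main one is Sec.~\ref{app:main}. Like \cite{JMNB,KKS}, we use the classical guarantee for the Median Elimination subroutine. Its standard proof is included, so that only the inequalities of Hoeffding and Markov are taken for granted. Throughout, $\log$ is the natural logarithm.

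\section{Median Elimination and the PRISM Algorithm}\label{sec:alg}

PRISM is shown in Fig.~\ref{fig:prism}. In each phase it picks a reference arm and discards the arms that look clearly worse. The reference arm is supplied by Median Elimination, due to Even-Dar, Mannor and Mansour \cite{EMM} and recalled in Sec.~\ref{app:ME}.

\begin{lemma}[\cite{EMM}]\label{lem:ME}
Let $\epsilon>0$ and $\eta\in(0,1/3]$. On a set of arms $S$, Median Elimination with parameters $(\epsilon,\eta)$ always returns an arm of $S$ after at most $c_0|S|(1+\epsilon^{-2}\log(1/\eta))$ samples, where $c_0$ is a universal constant. With probability at least $1-\eta$ it \emph{succeeds}, meaning that the returned arm has mean at least $\max_{j\in S}\mu_j-\epsilon$.
\end{lemma}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
Given $\delta$, set $n_\ell=\ell2^\ell$, $\epsilon_\ell=\sqrt{2^{-\ell}\log(1/\delta)}$, $\delta_\ell=\delta^\ell$ and $A_1=\{0,\dots,n\}$.

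\medskip
For $\ell=1,2,\dots$, as long as $|A_\ell|\ge2$, run phase $\ell$:
\begin{itemize}
\item[(1)] Obtain a reference arm $i_\ell$ from Median Elimination on $A_\ell$ with parameters $(\epsilon_\ell,\delta_\ell)$.
\item[(2)] Compute the average $\widehat\mu_i(\ell)$ of $n_\ell$ fresh samples from each $i\in A_\ell$.
\item[(3)] Keep $A_{\ell+1}=\{i\in A_\ell:\ \widehat\mu_i(\ell)-\widehat\mu_{i_\ell}(\ell)\ge-2\epsilon_\ell\}$.
\end{itemize}
Return the one remaining arm.
\end{minipage}}
\caption{The PRISM algorithm of \cite{JMNB}.}\label{fig:prism}
\end{figure}

The reference arm is always kept, so $A_\ell$ is never empty. After the algorithm stops, we let $A_\ell$ stay equal to the final singleton. Since $\epsilon_\ell^{-2}\log(1/\delta_\ell)=n_\ell$, phase $\ell$ takes at most $(2c_0+1)n_\ell|A_\ell|$ samples. It is run only if $|A_\ell|\ge2$, in which case $|A_\ell|\le2(|A_\ell|-1)$. The total number of samples $T$, possibly infinite, therefore satisfies
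\begin{equation}\label{eq:cost}
T\le c\sum_{\ell\ge1}n_\ell\,(|A_\ell|-1),\qquad c=4c_0+2.
\end{equation}

\section{Sample Complexity of PRISM}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\delta\in(0,1/3]$. With probability at least $1-\delta$, PRISM stops and returns arm $0$, and
\[
T=O\Big(\log(1/\delta)\big[\Hn\log\log(1/\delta)+\Gn\big]\Big).
\]
The implied constant is universal.
\end{thm}

This contains \cite[Theorem 1]{JMNB}, which asserts the same conclusion for $\delta\in(0,1)$ with probability at least $1-p(\delta)$, where
\[
p(\delta)=\frac{3\delta^2}{1-\delta^2}+\frac{\delta}{1-\delta}+\frac{4\delta^2}{(1-\delta^2)^2}.
\]
Indeed, $p(\delta)>\delta$ always. For $\delta>1/3$ that assertion is vacuous, since $p$ is increasing and $p(1/3)=23/16$.

We also recover the rates for the single-parameter family of means studied in \cite{JMNB}.

\begin{corollary}[\cite{JMNB}]
Fix $\delta\in(0,1/3]$ and $\alpha>0$, and let $\Delta_i=(i/n)^\alpha$. The bound of Theorem~\ref{thm:main} is $O(n)$ if $\alpha<1/2$, $O(n\log^2n)$ if $\alpha=1/2$, and $O(n^{2\alpha}\log n)$ if $\alpha>1/2$.
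\end{corollary}

\begin{proof}
We have $\Hn+\Gn=\sum_{i=1}^nf(i/n)$, where $f(x)=x^{-2\alpha}(1+2\alpha\log_2(1/x))$ is decreasing on $(0,1]$. If $\alpha<1/2$, the sum is at most $n\int_0^1f=O(n)$. Otherwise, bound it by $(1+2\alpha\log_2n)\,n^{2\alpha}\sum_{i=1}^ni^{-2\alpha}$.
\end{proof}

\noindent\textbf{\emph{Conservative PRISM.}} This variant, also from \cite{JMNB}, runs Fig.~\ref{fig:prism} with $n_\ell=2^\ell$, $\delta_\ell=\delta/\ell^2$ and $\epsilon_\ell=\sqrt{2^{-\ell}\log(1/\delta_\ell)}$. The identity $\epsilon_\ell^{-2}\log(1/\delta_\ell)=n_\ell$ still holds, and hence so does \eqref{eq:cost}. Failures of Median Elimination are now too likely to be paid for by our series, so we exclude them. It still suffices to look at one phase at a time.

\begin{thm}\label{thm:cons}
Let $\delta\in(0,1/3]$. With probability at least $1-2\delta$, Conservative PRISM stops and returns arm $0$, and
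\[
T=O\left(\sum_{i=1}^n\Delta_i^{-2}\log\frac{\log(e/\Delta_i)}{\delta}\right).
\]
\end{thm}

This is the rate obtained in \cite{KKS} for exponential-gap elimination. The bound stated in \cite[Theorem 2]{JMNB} has $\log\Hn$ in place of each $\log(e/\Delta_i)$. Theorem~\ref{thm:cons} is not used in the proof of Theorem~\ref{thm:main}.

\appendix
\section{Appendix}

We use Hoeffding's inequality \cite{Hoe} in the following form. A sum of $m$ independent variables, each confined to an interval of length $b$, exceeds its mean by at least $t>0$ with probability at most $\exp(-2t^2/(mb^2))$. The same bound holds for deviations below the mean.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $L=\log(1/\delta)$ and $x_i=25L\Delta_i^{-2}$. Then $x_i>25$, and $2^\ell\ge x_i$ is equivalent to $\Delta_i\ge5\epsilon_\ell$.

\medskip\noindent\textbf{Step 1: A single phase.}
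Suppose phase $\ell$ is run, and condition on the past up to and including the choice of $i_\ell$. An arm $i\in A_\ell$ is kept exactly when $D_i:=\widehat\mu_i(\ell)-\widehat\mu_{i_\ell}(\ell)\ge-2\epsilon_\ell$. The mean of $D_i$ is $d_i:=\mu_i-\mu_{i_\ell}$. Hoeffding's inequality with $m=2n_\ell$ and $b=1/n_\ell$ shows that, for $t>0$,
\begin{equation}\label{eq:hoef}
\text{each of the events } D_i\ge d_i+t \text{ and } D_i\le d_i-t \text{ has probability at most } e^{-n_\ell t^2}.
\end{equation}
(For $i=i_\ell$ both events are empty.) At $t=2\epsilon_\ell$ this bound equals $\delta^{4\ell}$.

Since $d_0\ge0$, discarding arm $0$ requires $D_0\le d_0-2\epsilon_\ell$. Averaging over the past gives
\begin{equation}\label{eq:best}
\P(0\in A_\ell\setminus A_{\ell+1})\le\delta^{4\ell}.
\end{equation}
Next let $i\ge1$ and $2^\ell\ge x_i$. If arms $0$ and $i$ both belong to $A_{\ell+1}$, then phase $\ell$ was run with both present. Either Median Elimination failed in that phase, or $d_i\le\epsilon_\ell-\Delta_i\le-4\epsilon_\ell$ and so $D_i\ge d_i+2\epsilon_\ell$. Hence
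\begin{equation}\label{eq:late}
\P(\{0,i\}\subseteq A_{\ell+1})\le\delta^\ell+\delta^{4\ell}\le2\delta^\ell\qquad\text{whenever }2^\ell\ge x_i.
\end{equation}

\noindent\textbf{Step 2: Adding up the cost.}
Let
\begin{equation}\label{eq:N}
N=\sum_{i=1}^n\sum_{\ell\ge0}n_{\ell+1}\,\ind\big\{\{0,i\}\subseteq A_{\ell+1}\big\}.
\end{equation}
If arm $0$ is never discarded, then $T\le cN$ by \eqref{eq:cost}. For each $i$, the terms with $2^\ell<x_i$ add up to at most
\[
\log_2(2x_i)\sum_{\ell\ge0:\ 2^\ell<x_i}2^{\ell+1}\le4x_i\log_2(2x_i).
\]
Let $W$ be the sum of all the other terms of $N$. These have $\ell\ge1$, so \eqref{eq:late} and $\delta\le1/3$ give
\[
\E W\le n\sum_{\ell\ge1}(\ell+1)2^{\ell+1}\cdot2\delta^\ell\le12n\delta\sum_{\ell\ge1}(\ell+1)(2/3)^\ell=96n\delta.
\]
By Markov's inequality, $\P(W>192n)\le\delta/2$. By \eqref{eq:best}, the probability that arm $0$ is ever discarded is at most $\sum_{\ell\ge1}\delta^{4\ell}\le\delta/2$. Thus, with probability at least $1-\delta$, arm $0$ is never discarded and
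\[
T/c\ \le\ 192n+\sum_{i=1}^n4x_i\log_2(2x_i)\ =\ 192n+100L\big[\Hn\log_2(50L)+\Gn\big].
\]
On this event $T$ is finite, so PRISM stops, and the arm it returns is $0$. Since $n\le\Hn$ and $L\ge\log3>1$, the right side is $O(L[\Hn\log L+\Gn])$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}

\begin{proof}
The bound \eqref{eq:hoef} holds for the new parameters. As in \eqref{eq:best}, it shows that the probability that arm $0$ is ever discarded is at most $\sum_\ell\delta_\ell^4\le2\delta^4$. Let $F$ be the event that every call to Median Elimination succeeds, so that $\P(F^c)\le\sum_\ell\delta_\ell=\pi^2\delta/6$. For $i\ge1$, let $s_i$ be the least $\ell\ge1$ with $5\epsilon_\ell\le\Delta_i$. We have $s_i\ge2$ because $5\epsilon_1>1$. Also, $\epsilon_{\ell+1}\le\epsilon_\ell$ for $\ell\ge2$, because then $(\ell+1)^2/\delta\le(\ell^2/\delta)^2$.

\medskip\noindent\textbf{Step 1: A single phase.}
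Let $\ell=s_i+k$ with $k\ge0$. If $F$ holds and $\{0,i\}\subseteq A_{\ell+1}$, then in phase $\ell$ we have $D_i-d_i\ge\Delta_i-3\epsilon_\ell\ge2\epsilon_{s_i}$. By \eqref{eq:hoef},
\[
\P\big(F\text{ and }\{0,i\}\subseteq A_{\ell+1}\big)\le\exp(-4\cdot2^\ell\epsilon_{s_i}^2)\le\delta^{4\cdot2^k}\le\delta^{4(k+1)}.
\]

\noindent\textbf{Step 2: Adding up the cost.}
Define $N$ by \eqref{eq:N}, now with $n_\ell=2^\ell$, and put $B=\sum_{i=1}^n2^{s_i}$. The terms of $N$ with $\ell<s_i$ add up to at most $2B$. The sum $W$ of the others satisfies
\[
\E[W\ind_F]\le B\sum_{k\ge0}(2\delta^4)^{k+1}\le3\delta^4B,
\]
so $\P(F\text{ and }W>B)\le3\delta^4$. Hence, except with probability at most $\pi^2\delta/6+5\delta^4\le2\delta$, arm $0$ is never discarded and $T\le3cB$. In that case the algorithm stops and returns arm $0$.

It remains to bound $B$. The minimality of $s_i$ gives
\begin{equation}\label{eq:s}
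2^{s_i}\le50\Delta_i^{-2}\log(s_i^2/\delta).
\end{equation}
Since $\log(s^2/\delta)\le s^2/\delta\le5\cdot2^{s/2}/\delta$ for $s\ge1$, it follows that
\[
s_i\le2\log_2\frac{250}{\delta\Delta_i^2}=O\big(\delta^{-1}\log(e/\Delta_i)\big).
\]
Substituting this into the right side of \eqref{eq:s} and summing over $i$ gives the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ME}}\label{app:ME}

The procedure and the argument are those of \cite{EMM}, with the rounding made explicit. Set $S_1=S$, $\gamma_r=(\epsilon/4)(3/4)^{r-1}$ and $\eta_r=2^{-r}\eta$. While $|S_r|\ge2$, round $r$ samples each arm of $S_r$ exactly $m_r=\lceil4\gamma_r^{-2}\log(3/\eta_r)\rceil$ times. The set $S_{r+1}$ consists of the $\lceil|S_r|/2\rceil$ arms with the largest averages, with ties broken arbitrarily. The last arm left is returned.

\begin{proof}
Condition on the rounds before $r$, and let $a$ be an arm of largest mean in $S_r$. Call an arm \emph{high} (or \emph{low}) if its average in round $r$ is at least $\gamma_r/2$ above (or below) its mean. By Hoeffding's inequality, each of these events has probability at most $\eta_r/3$. Suppose every arm of $S_{r+1}$ has mean below $\mu_a-\gamma_r$. Then all of them were ranked ahead of $a$, so either $a$ is low or at least half of the arms of $S_r$ are high. By Markov's inequality, this has probability at most $\eta_r/3+2\eta_r/3=\eta_r$. Since $\sum_r\gamma_r=\epsilon$ and $\sum_r\eta_r=\eta$, the procedure succeeds with probability at least $1-\eta$.

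For the cost, $|S_{r+1}|-1\le(|S_r|-1)/2$, so every round that is run has $|S_r|\le2(|S_r|-1)\le2^{2-r}|S|$. As $\eta\le1/3$, we also have $m_r\le1+64(16/9)^{r-1}(r+2)\epsilon^{-2}\log(1/\eta)$. The bound on $\sum_r|S_r|m_r$ follows because $\sum_r(r+2)(8/9)^r$ converges.
\end{proof}

\end{document}
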